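# The cut separator problem with a choice of terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Ameur and Didi Biha proved that path inequalities with 0–1 coefficients describe the dominant of the cut separators of two given nodes. We study how much of this theorem remains when the two nodes may be chosen in a set of $k$ terminals, a problem that is still polynomially solvable. Over connected graphs with at most $m$ edges, the largest integer needed to write a facet is $\Theta(m)$ for $k=3$ and $2^{\Theta(m)}$ for every fixed $k\ge4$. With four terminals, every rational polytope is affinely isomorphic to a face of the blocker. For fixed $k\ge4$ and $\varepsilon>0$, all valid inequalities with integer coefficients up to a small multiple of $m$ can leave a gap of $(k-1)/2-\varepsilon$. This is tight up to a constant factor, since those with 0–1 coefficients always leave a gap of at most $2(k-1)$.

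**Keywords:** Polyhedra, Separator Problem, Facet Coefficients, Universality, Integrality Gap

## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and $m$ edges. Let $T\subseteq V$ be a set of $k$ *terminals*, at least two of which are nonadjacent. A *split* is a pair $\{A,B\}$ of disjoint node sets, called its *sides*, that both meet $T$ and are joined by no edge. With $C=V\setminus(A\cup B)$, the cut $\delta(C)$ is the disjoint union of $\delta(A)$ and $\delta(B)$. We call it a *$T$-cut separator*. The set $C$ may contain terminals.

For $T=\{a,b\}$ these are the cut separators of Ben-Ameur and Didi Biha [2, 3], who find one of minimum nonnegative cost by a maximum flow computation. In the related vertex separator problem [1], the nodes to be separated are not prescribed, and the set $T$ restores part of this freedom. Optimization remains easy, as one can try every nonadjacent pair of terminals.

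Writing $z^F$ for the incidence vector of $F\subseteq E$, consider the dominant
$$D_T(G)=\operatorname{conv}\{z^F: F\text{ is a }T\text{-cut separator}\}+\mathbb R^E_+ .$$
By [2, Theorem 3.5], $D_{\{a,b\}}(G)$ is defined by $z\ge0$ and
$$z(\pi)\ge2,\qquad z(\pi\setminus\{e\})\ge1\qquad\text{for all $a$–$b$ paths $\pi$ and all }e\in\pi .$$
We ask whether a comparably simple description exists for larger $T$. The *height* of a facet is the largest entry of $(\alpha,\beta)$ when its inequality $\alpha\cdot z\ge\beta$ is written with relatively prime integers. Let $\Delta_k(m)$ be the largest height over all instances with $k$ terminals and at most $m$ edges. Thus $\Delta_2(m)\le2$. We will prove that
$$\Delta_3(m)=\Theta(m),\qquad \Delta_k(m)=2^{\Theta(m)}\quad\text{for every fixed }k\ge4 .$$
We will also show that, for $k\ge4$, the worst-case gap left by all valid inequalities with bounded integer coefficients is $\Theta(k)$.

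The closest earlier work concerns ordinary cuts that separate $T$. For their dominant, Conforti and Kaibel [4, Theorems 5 and 6] bound all heights by a function of $k$ alone, and by 2 when $k\le5$. So cuts and cut separators both have path descriptions for two terminals, but behave differently from three terminals on. Representations of arbitrary rational polytopes were given by De Loera and Onn [5] for transportation polytopes and by Průša and Werner [8] for local marginal polytopes. We borrow from these works the encoding of a linear system by elementary additions. We know of no earlier result on $D_T(G)$ for $k\ge3$.

Some notation is needed. For $z\ge0$, $d_z$ denotes the shortest path distance under the lengths $z$. The *blocker* of $D_T(G)$ is
$$\mathcal B_T(G)=\{c\ge0:\ c(F)\ge1\text{ for every $T$-cut separator }F\}.$$
Apart from nonnegativity constraints, the facets of $D_T(G)$ are given exactly by the inequalities $c\cdot z\ge1$ with $c$ a vertex of $\mathcal B_T(G)$ [6].

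Section 2 constructs facets of large height. Section 3 proves the linear upper bound for three terminals. Relaxations with small coefficients are treated in Section 4, and Section 5 lists some open questions.

## 2 Facets with large coefficients

All our examples come from one construction. Let $H$ be a $k$-partite graph with nonempty classes $V_1,\dots,V_k$, and let $H_{ij}$ be the subgraph induced by $V_i\cup V_j$. We assume that every component of $H_{ij}$ is a complete bipartite graph on nonempty sets $X\subseteq V_i$ and $Y\subseteq V_j$. We call $(X,Y)$ a *block*.

To obtain $G(H)$, add for each $i$ a node $h_i$ adjacent to all of $V_i$. Then add a node $t_1$ adjacent only to $h_1$. Put $t_i=h_i$ for $i\ge2$, and $T=\{t_1,\dots,t_k\}$. The edges of $H$ are *links*, the edges from $h_i$ to $V_i$ are *spokes*, and $(t_1h_1)$ is the *handle*. We write $c_0$ for the cost of the handle, $c_v$ for the cost of the spoke at $v$, and $c(X)=\sum_{v\in X}c_v$.

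**Proposition 2.1** *If $c\ge0$ vanishes on the links, the minimum cost of a $T$-cut separator of $G(H)$ is the smallest of $c_0$ and the numbers*
$$\tau_{ij}(c)=\sum_{(X,Y)\text{ block of }H_{ij}}\min\{c(X),c(Y)\},\qquad i<j .$$

**Proof:** The number $\tau_{ij}(c)$ is the minimum weight of a vertex cover of $H_{ij}$. Given such a cover $U$, let $C$ consist of $U$ and all sets $V_l\cup\{h_l,t_l\}$ with $l\ne i,j$. Then $C$ separates $t_i$ from $t_j$ at cost $c(U)$. The set $C=V_1\cup\{h_1\}$ gives a separator of cost $c_0$.

Conversely, suppose that $C$ separates $t_i$ from $t_j$ and that the handle is not in $\delta(C)$. Then $h_i$ and $h_j$ lie in different components of $G-C$. Hence $C$ contains a vertex cover of $H_{ij}$, and the spokes of this cover belong to $\delta(C)$. ∎

Let $\Phi(H)$ be the set of vectors $c\ge0$ that vanish on the links and satisfy
$$c_0=1,\qquad c(V_i)=1\ \text{ for all }i,\qquad c(X)=c(Y)\ \text{ for all blocks }(X,Y).$$

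**Proposition 2.2** *$\Phi(H)$ is a face of $\mathcal B_T(G(H))$.*

**Proof:** Consider the face on which the link coordinates vanish and the separators $\delta(V_1\cup\{h_1\}),\delta(V_1),\dots,\delta(V_k)$ have cost 1. These equations say that $c_0=c(V_1)=\dots=c(V_k)=1$. Under them, $\tau_{ij}(c)\le1$, with equality exactly when $c(X)=c(Y)$ for every block of $H_{ij}$. Now apply Proposition 2.1. ∎

For a facet arising from a vertex of $\Phi(H)$, the coefficient of the handle equals the right-hand side. Our lower bounds therefore hold even if right-hand sides are ignored.

**Proposition 2.3** *$\Delta_3(6N+1)\ge N$ for every $N\ge1$.*

**Proof:** Let $H$ be a cycle of length $3N$ that visits $V_1,V_2,V_3$ in turn. Every link is a block. So $\Phi(H)$ is a single point, whose spoke coordinates are $1/N$. ∎

A fourth terminal lets us impose arbitrary equations. An *additive system* has variables $x_1,\dots,x_N\in[0,1]$ with $N\ge1$, a constant $x_0=1$, and equations of the form $x_i+x_j=x_l$, where indices may repeat. Its *size* is the number of variables plus the number of equations.

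**Proposition 2.4** *Fix $k\ge4$. For every additive system there are a graph $H$ of linear size, nodes $v_1,\dots,v_N$ of $H$ and an integer $M\geq 1$ such that $c\mapsto M(c_{v_1},\dots,c_{v_N})$ is a bijection from $\Phi(H)$ onto the solution set.*

**Proof:** Regard $x_0$ as a variable. For $1\le i\le N$ add a variable $\bar x_i$ and the equation $x_i+\bar x_i=x_0$. Let $n_i$ be the number of occurrences of $x_i$ in the resulting homogeneous system.

Let $S$ contain one *copy* of a variable for each of its occurrences. For $i\ge1$, also put $n_i-1$ *spare* copies of $\bar x_i$ in $S$, so that $x_i$ and $\bar x_i$ have $n_i$ copies each. Let $\sigma$ be a permutation of $S$ whose cycles are the sets of copies of the variables. Take $V_i=S\times\{i\}$, with the following links.

- In $H_{23}$, join $(s,2)$ to $(\sigma(s),3)$ for every $s\in S$.
- In $H_{24}$, for an equation with occurrence sets $L$ on the left and $R$ on the right, create the blocks $(L\times\{2\},R\times\{4\})$ and $(R\times\{2\},L\times\{4\})$. Join $(s,2)$ to $(s,4)$ for every spare copy $s$.
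- In every other $H_{ij}$, join $(s,i)$ to $(s,j)$ for every $s\in S$.

The block equations of the graphs $H_{1j}$ say that $c_{(s,i)}$ depends only on $s$. Those of $H_{23}$ then say that all copies of a variable have the same value. Those of $H_{24}$ say that these values solve the homogeneous system. The remaining block equations follow.

For a nonnegative solution of the homogeneous system,
$$c(V_1)=n_0x_0+\sum_{i=1}^N n_i(x_i+\bar x_i)=Mx_0,\qquad M=\sum_{i=0}^Nn_i .$$
So the equations $c(V_i)=1$ amount to $x_0=1/M$. It remains to take for $v_i$ any copy of $x_i$ in $V_1$. ∎

**Theorem 2.5** *Fix $k\ge4$.*

*(i) Let $\Pi\subseteq[0,1]^d$ be a polytope given by integer inequalities. One can construct in polynomial time an instance with $k$ terminals such that a face of $\mathcal B_T(G)$ is mapped bijectively onto $\Pi$ by a coordinate projection followed by a scaling.*

*(ii) $\Delta_k(m)=2^{\Theta(m)}$.*

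**Proof:** (i) With $x_0=1$, write each inequality as $\sum_{j=0}^da_jx_j\le\sum_{j=0}^db_jx_j$, with nonnegative integer coefficients and $a_0,b_0\ge1$. Take the least $L$ such that $2^L\ge\sum a_j$ and $2^L\ge\sum b_j$.

Equations $y+y=y'$ produce variables equal to $2^{-l}x_j$ for $1\le l\le L$. By binary expansion, each side of the inequality divided by $2^L$ is a sum of terms $2^{-l}x_j$ with $0\le l\le L$. Introduce variables for the partial sums, which lie in $[0,1]$. Express the inequality by one more equation with a slack variable. All new variables are determined by $x_1,\dots,x_d$, so Proposition 2.4 gives (i).

(ii) Apply Proposition 2.4 to the system $x_j+x_j=x_{j-1}$, $1\le j\le N$. We get a graph with $O(N)$ edges and a vertex of the blocker with a coordinate $2^{-N}/M$. The corresponding facet has height at least $2^N$.

For the upper bound we use the network of [2, Section 2]. For nonadjacent $a,b$ it has $O(m)$ nodes and arcs, each capacity is infinite or a coordinate of $c$, and the maximum flow value is the minimum cost of a cut separator of $a$ and $b$. Require a flow of value 1 in this network for every nonadjacent pair of terminals. This expresses $\mathcal B_T(G)$ as a coordinate projection of a system in nonnegative variables with $O(k^2m)$ nonzero entries, all equal to $\pm1$, right-hand sides included.

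Every vertex of $\mathcal B_T(G)$ is the projection of a vertex of this system. A subdeterminant is bounded in absolute value by the product of the numbers of nonzero entries in its rows, hence by $2^{O(k^2m)}$. Cramer's rule completes the proof. ∎

Taking $\Pi$ to be a point shows that every list of positive integers occurs, up to a common factor, among the coefficients of a facet with four terminals.

## 3 The case of three terminals

We now prove that Proposition 2.3 has the right order of magnitude. The idea is to uncross a convex combination of splits until each node has only one degree of freedom. The remaining conditions are then difference constraints.

Let $T=\{t_1,t_2,t_3\}$, with indices modulo 3. A *certificate* for $z\ge0$ consists of a vector $\theta=(\lambda_1,\lambda_2,\lambda_3,\mu)\ge0$ with sum 1 and a map
$$f=(p_1,q_1,p_2,q_2,p_3,q_3,w,g):V\to\mathbb R^8_+$$
such that, for all $i$:

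- **(C1)** $p_i,q_{i+1}\le\lambda_i$ and $w,g\le\mu$, with $p_i(t_i)=q_{i+1}(t_{i+1})=\lambda_i$ and $w(t_1)=g(t_3)=\mu$;
- **(C2)** $p_i(u)+q_{i+1}(v)\le\lambda_i$ and $w(u)+g(v)\le\mu$ whenever $u,v$ are equal or adjacent;
- **(C3)** $\|f(u)-f(v)\|_1\le z_{(uv)}$ for every edge $(uv)$.

**Proposition 3.1** *If $z$ has a certificate, then $z\in D_T(G)$.*

**Proof:** For $0<\xi<\lambda_i$, the sets $\{v:p_i(v)>\xi\}$ and $\{v:q_{i+1}(v)>\lambda_i-\xi\}$ form a split by (C1) and (C2). So do $\{v:w(v)>\xi\}$ and $\{v:g(v)>\mu-\xi\}$ for $0<\xi<\mu$. Integrating over these four intervals gives a convex combination of $T$-cut separators. Its value on $(uv)$ is $\|f(u)-f(v)\|_1$. ∎

Given $\theta$, we define three sets $\Omega_i\subseteq\mathbb R^8_+$, each parametrized by a pair $(P,Q)$ and made of two *cells*. Coordinates not listed are zero.

| Set | Cell | Coordinates |
|---|---|---|
| $\Omega_1$ | $0\le P\le\lambda_1,\ 0\le Q\le\mu$ | $p_1=P,\ w=Q$ |
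| $\Omega_1$ | $0\le P\le\lambda_1,\ \mu\le Q\le\lambda_3+\mu$ | $p_1=P,\ w=\mu,\ q_1=Q-\mu$ |
| $\Omega_2$ | $0\le P\le\mu,\ 0\le Q\le\lambda_1$ | $q_2=Q,\ w=P$ |
| $\Omega_2$ | $\mu\le P\le\lambda_2+\mu,\ 0\le Q\le\lambda_1$ | $q_2=Q,\ w=\mu,\ p_2=P-\mu$ |
| $\Omega_3$ | $0\le P\le\lambda_3,\ 0\le Q\le\lambda_2$ | $p_3=P,\ q_3=Q$ |
| $\Omega_3$ | $0\le P-\lambda_3=Q-\lambda_2\le\mu/2$ | $p_3=\lambda_3,\ q_3=\lambda_2,\ g=P+Q-\lambda_2-\lambda_3$ |

On each $\Omega_i$ the coordinates are nondecreasing in $(P,Q)$. The largest point of $\Omega_i$ is its *apex*. For $i=1,2,3$, the parameters $(P_i,Q_i)$ of the apex are
$$(\lambda_1,\lambda_3+\mu),\qquad(\lambda_2+\mu,\lambda_1),\qquad(\lambda_3+\mu/2,\lambda_2+\mu/2).$$

Put $r=P+Q$ and $s=P-Q$, so that $r$ is the $\ell_1$ norm of the point. The $\ell_1$ distance between points $\omega$ and $\omega'$ is
$$\begin{cases}\max\{|r-r'|,\ |s-s'|\}&\text{if }\omega,\omega'\in\Omega_i,\\ \max\{s+r',\ r-s',\ r+r'-2\mu\}&\text{if }\omega\in\Omega_1,\ \omega'\in\Omega_2,\\ r+r'&\text{if }\omega\in\Omega_1\cup\Omega_2,\ \omega'\in\Omega_3.\end{cases}\tag{3.1}$$
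Indeed, the distance is $|P-P'|+|Q-Q'|$ in the first case and $r+r'-2\min\{Q,P',\mu\}$ in the second. In the third case the supports are disjoint.

Write $r(v)=\|f(v)\|_1$. A certificate is *normal* if each $f(t_i)$ is the apex of $\Omega_i$ and if, for each $v$ with $f(v)\ne0$, there is an $i$ with
$$f(v)\in\Omega_i\qquad\text{and}\qquad r(v)=r(t_i)-d_z(t_i,v).$$

**Proposition 3.2** *Every $z\in D_T(G)$ has a normal certificate for some numbering of the terminals.*

**Proof:** *Step 1: uncrossing.* Consider the probability distributions on splits under which the expectation of $z^{\delta(A)}+z^{\delta(B)}$ is at most $z$. They form a nonempty polytope. Give a split the score $|A|-|B|$ if its side $A$ contains two terminals, and the score 0 if neither side does. Choose a distribution that minimizes the expectation of $|A|+|B|$ and, subject to this, maximizes the expected score. Only splits of positive probability are considered below. The *trace* of a side is its intersection with $T$.

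Two sides $A,A'$ with incomparable traces are disjoint. Otherwise they belong to different splits $\{A,B\}$ and $\{A',B'\}$, and we could move some probability from these to $\{A\setminus A',B\}$ and $\{A'\setminus A,B'\}$. No edge would be used more, and the expected size would drop.

In particular, at most one trace of size two occurs. Number the terminals so that it can only be $\{t_1,t_2\}$. A split then has *type* $i\in\{1,2,3\}$, with traces $\{t_i\},\{t_{i+1}\}$, or *type* 0, with traces $\{t_1,t_2\},\{t_3\}$.

Let $\{A,B\}$ have type 0 and $\{A',B'\}$ have type 2 or 3, where $t_3\in B\cap B'$. Then
$$A'\subseteq A\qquad\text{and}\qquad B\subseteq B'.\tag{3.2}$$
Otherwise we could move some probability to the splits $\{A\cup A',B\cap B'\}$ and $\{A\cap A',B\cup B'\}$. This uses no edge more, preserves the expected size and increases the expected score.

Let $\lambda_i$ be the probability of type $i$, and $\mu$ that of type 0. Let $p_i(v)$ be the probability that the split has type $i$ and $v$ is on the side of $t_i$. Define $q_{i+1}(v)$ likewise with the side of $t_{i+1}$. Define $w(v)$ and $g(v)$ in the same way for type 0, with the sides of $t_1$ and $t_3$ respectively. This is a certificate, and $f(t_i)$ is the apex of $\Omega_i$.

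The traces of the sides containing a given node $v$ form a chain. So the support of $f(v)$ lies in $\{p_1,q_1,w\}$, $\{p_2,q_2,w\}$ or $\{p_3,q_3,g\}$. By (3.2), if $q_1(v)>0$ or $p_2(v)>0$ then $w(v)=\mu$. Also, if $g(v)>0$ then $p_3(v)=\lambda_3$ and $q_3(v)=\lambda_2$. Thus $f(v)$ belongs to some $\Omega_i$. Fix one for each $v$, and let $s(v)$ refer to it.

*Step 2: shrinking.* Put
$$\rho(v)=\max\Big\{0,\ \max_i\big(r(t_i)-d_z(t_i,v)\big)\Big\}.$$
By (C3), $\rho(v)\le r(v)$, with equality at the terminals. Moreover, $|\rho(u)-\rho(v)|\le z_{(uv)}$ on every edge.

For each $v$, decrease $P$ and $Q$ at the same rate, continuing with only one of them if the other reaches zero. Stop when $P+Q=\rho(v)$. The resulting point $\tilde f(v)$ lies in the same $\Omega_i$. It satisfies $\tilde f(v)\le f(v)$ and
$$\tilde s(v)=\operatorname{median}\{-\rho(v),\ s(v),\ \rho(v)\}.$$

Conditions (C1) and (C2) are preserved. We check (C3) for an edge $(uv)$ in the three cases of (3.1). In the first case,
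$$|\tilde s(u)-\tilde s(v)|\le\max\{|s(u)-s(v)|,\ |\rho(u)-\rho(v)|\}\le z_{(uv)} .$$
In the second case,
$$\tilde s(u)+\rho(v)\le\max\{s(u)+r(v),\ \rho(v)-\rho(u)\}\le z_{(uv)},$$
$$\rho(u)-\tilde s(v)\le\max\{r(u)-s(v),\ \rho(u)-\rho(v)\}\le z_{(uv)}.$$
The last term of the second case and the term of the third case can only decrease. Hence $\tilde f$ is a certificate.

Finally, suppose that $\rho(v)=r(t_i)-d_z(t_i,v)>0$. Then
$$\|\tilde f(t_i)-\tilde f(v)\|_1\le d_z(t_i,v)=\|\tilde f(t_i)\|_1-\|\tilde f(v)\|_1,$$
which forces $\tilde f(v)\le\tilde f(t_i)$. A point of $\Omega_j$, $j\neq i$, that lies below the apex of $\Omega_i$ is either zero or, when $\{i,j\}=\{1,2\}$, supported on $w$. In both cases it also belongs to $\Omega_i$. So $\tilde f(v)\in\Omega_i$, and $\tilde f$ is normal. ∎

**Theorem 3.3** *If $|T|=3$, every facet of $D_T(G)$ has height $O(n)$. Consequently $\Delta_3(m)=\Theta(m)$.*

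**Proof:** A *pattern* specifies a numbering of the terminals and a set $Z\subseteq V\setminus T$. For each $v\notin Z$ it also specifies an index $i=i(v)$, a cell of $\Omega_i$, and a path $\pi_v$ from $t_i$ to $v$. The terminal $t_i$ receives the index $i$ and the trivial path. There are finitely many patterns.

Fix a pattern, and put $\kappa_1=0$, $\kappa_2=\lambda_1$ and $\kappa_3=\lambda_1+\lambda_2+\mu/2$. For $v\notin Z$ with index $i$, introduce a variable $y_v$ and set
$$P(v)=P_i+\kappa_i-y_v,\qquad Q(v)=Q_i-\kappa_i+y_v-z(\pi_v).$$
Thus $r(v)=P_i+Q_i-z(\pi_v)$ does not involve $y_v$. Define $f(v)$ by the formulas of the prescribed cell, and let $f=0$ on $Z$. We impose the following conditions on $(z,\theta,y)$:

- $z\ge0$, and $\theta\ge0$ has sum 1;
- each $(P(v),Q(v))$ lies in its cell, and the terminals are at the apices;
- (C2) and (C3) hold, the latter written by means of (3.1), or as $r(v)\le z_{(uv)}$ when $u\in Z$.

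This is a linear system whose coefficients and constants belong to a fixed finite set of rationals. Its projection on $z$ is contained in $D_T(G)$ by Proposition 3.1. By Proposition 3.2, with the $\pi_v$ chosen as shortest paths, these projections together cover $D_T(G)$.

No inequality contains more than two $y$ variables. We list those that contain two. From (C3) we get only $|s(u)-s(v)|\le z_{(uv)}$ with $i(u)=i(v)$, that is,
$$|2y_v-2y_u+z(\pi_u)-z(\pi_v)|\le z_{(uv)}.$$
In (C2), $g(v)$ never involves $y_v$. The inequality $p_i(u)+q_{i+1}(v)\le\lambda_i$ can involve two $y$ variables only if $i(u)=i$ and $i(v)=i+1$. When it does, it is one of the following:
$$\begin{array}{lll}i=1:&P(u)+Q(v)\le\lambda_1,&\text{that is, }\ y_v-y_u\le z(\pi_v);\\ i=2:&P(u)+Q(v)\le\lambda_2+\mu,&\text{that is, }\ y_v-y_u\le z(\pi_v);\\ i=3:&P(u)+Q(v)\le\lambda_3+\mu,&\text{that is, }\ y_v-y_u\le z(\pi_v)-1.\end{array}$$
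The last line uses $\lambda_1+\lambda_2+\lambda_3+\mu=1$. So every inequality with two $y$ variables is a difference constraint in which $\theta$ does not occur.

Add a root $*$ with $y_*=0$. After scaling, each inequality involving $y$ has the form $y_v-y_u\le\ell(z,\theta)$. View it as an arc from $u$ to $v$ of length $\ell(z,\theta)$. These inequalities have a solution $y$ exactly when every simple directed cycle has nonnegative length. Such a cycle has at most $n+1$ arcs. At most two of them, those at the root, involve $\theta$.

Eliminating $y$ therefore gives an integer system with coefficients $O(1)$ on $\theta$, and with all other coefficients and constants $O(n)$. We eliminate the four coordinates of $\theta$ by the Fourier–Motzkin method. Each step adds pairs of inequalities with multipliers $O(1)$, so these bounds persist. Hence each projection is described by integer inequalities with entries $O(n)$.

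The union of the full-dimensional projections is closed and dense in $D_T(G)$, so it equals $D_T(G)$. Any facet of $D_T(G)$ therefore meets one of them in dimension $m-1$. Its inequality defines a facet of that projection and appears, up to scaling, in the description just obtained. This proves the upper bound, and Proposition 2.3 gives the lower bound. ∎

## 4 Relaxations with small coefficients

For an integer $K\ge1$, let $R_K$ be the set of vectors $z\ge0$ that satisfy every inequality $\alpha\cdot z\ge\beta$ valid for $D_T(G)$ with $\alpha\in\{0,\dots,K\}^E$. The right-hand side is unrestricted, and the inequality need not define a facet. The *gap* of $R_K$ is the least $\Gamma$ such that
$$\min_{z\in D_T(G)}c\cdot z\ \le\ \Gamma\min_{z\in R_K}c\cdot z\qquad\text{for all }c\ge0 .$$
For the lower bound we use $G(H)$ with a locally sparse $H$, obtained by a standard first moment argument.

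**Proposition 4.1** *Let $k\ge4$ and $0<\eta\le1$. There is $\nu>0$ such that, for every $N$, some $k$-partite graph $H$ with classes of size $N$ has the following properties. Each $H_{ij}$ is a perfect matching, and any $s\le\nu N$ nodes span at most $(1+\eta)s$ links.*

**Proof:** Choose $\nu\le1/4$ with $\mathrm e^3k\nu^\eta\le1/3$. Choose the matchings independently and uniformly. Any $q\le N/2$ prescribed links are all present with probability at most $(2/N)^q$. For $1\le s\le\nu N$ put $q=\lceil(1+\eta)s\rceil\le2s$. The probability that some $s$ nodes span at least $q$ links is at most
$$\binom{kN}{s}\binom{\binom s2}{q}\Big(\frac2N\Big)^q\le\Big(\frac{\mathrm ekN}{s}\Big)^s\Big(\frac{\mathrm es}{N}\Big)^{q}\le(\mathrm e^3k\nu^\eta)^s\le3^{-s}.$$
The sum of these probabilities is less than 1. ∎

**Proposition 4.2** *For this $H$ and $K\le\nu N/k^2$, the gap of $R_K$ on $G(H)$ is at least $\dfrac{k-1}{2(1+\eta)}$.*

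**Proof:** Let $\bar z$ equal 1 on the links, 0 on the handle, and $\zeta=(1+\eta)/\binom k2$ on the spokes. We claim that $\bar z\in R_K$.

Let $\alpha\cdot z\ge\beta$ be valid, with $\alpha\in\{0,\dots,K\}^E$. Let $\beta'$ be the minimum cost of a $T$-cut separator under $\alpha$ after the link coefficients are set to zero. Then $\beta\le\beta'+\alpha(\text{links})$. So it suffices to prove that $\zeta\sum_v\alpha_v\ge\beta'$, where the sum is over the spokes.

By Proposition 2.1, $\beta'\le\alpha_0\le K$, and
$$\sum_{(uv)\in H_{ij}}\min\{\alpha_u,\alpha_v\}\ge\beta'\qquad\text{for all }i<j.$$
The terms are integers, so in each $H_{ij}$ we can select at most $K$ links whose terms already sum to at least $\beta'$. Let $U$ be the set of ends of all selected links. Then $|U|\le k^2K\le\nu N$. Put $U_l=\{v\in U:\alpha_v\ge l\}$. A selected link $(uv)$ is spanned by $U_l$ for exactly $\min\{\alpha_u,\alpha_v\}$ integers $l\ge1$. Therefore
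$$\binom k2\beta'\le\sum_{l\ge1}(1+\eta)|U_l|\le(1+\eta)\sum_v\alpha_v ,$$
which proves the claim.

Let $c$ equal 0 on the links, 1 on the handle, and $1/N$ on the spokes. The optimum is 1 by Proposition 2.1, whereas $c\cdot\bar z=k\zeta=2(1+\eta)/(k-1)$. ∎

The upper bound uses the familiar technique of growing balls around terminals (see, e.g., [7]).

**Proposition 4.3** *The gap of $R_1$ is at most $2(k-1)$.*

**Proof:** Let $z\in R_1$ and $c\in\mathcal B_T(G)$. We must show that $2(k-1)\,c\cdot z\ge1$.

For distinct terminals $a,b$, let $\ell(a,b)$ be the minimum of $z(\pi\setminus\{e\})$ over all $a$–$b$ paths $\pi$ and all $e\in\pi$. Let $F_{ab}=\pi\setminus\{e\}$ attain it, and let $L$ be the largest $\ell(a,b)$. Put
$$S_a(\xi)=\{v:d_z(a,v)\le\xi\},\qquad\varphi_a(v)=\max\{0,\ L/2-d_z(a,v)\},$$
$$W_a=\int_0^{L/2}c\big(\delta(S_a(\xi))\big)\,d\xi=\sum_{(uv)\in E}c_{(uv)}|\varphi_a(u)-\varphi_a(v)|.$$
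For $0\le\xi<\ell(a,b)/2$, the sets $S_a(\xi)$ and $S_b(\xi)$ form a split. Hence
$$\ell(a,b)\le2(W_a+W_b).\tag{4.1}$$

Suppose that the terminals of $U\subseteq T$ are at pairwise distance at least $L$. At each node, at most one function $\varphi_a$ with $a\in U$ is positive. If an edge $(uv)$ has $\varphi_a(u)>0$ and $\varphi_b(v)>0$ for distinct $a,b\in U$, then
$$\varphi_a(u)+\varphi_b(v)=L-d_z(a,u)-d_z(b,v)\le z_{(uv)}.$$
On any other edge $(uv)$, at most one of these functions varies, and it varies by at most $z_{(uv)}$. Thus
$$\sum_{a\in U}W_a\le c\cdot z.\tag{4.2}$$
A pair with $\ell(a,b)=L$ has $d_z(a,b)\ge L$, so (4.1) and (4.2) give $L\le2\,c\cdot z$.

Now take $U$ maximal with pairwise distances at least $L$. Let $F$ consist of the sets $F_{ab}$ for all pairs in $U$, together with a path of length less than $L$ from each terminal outside $U$ to $U$. By (4.1) and (4.2),
$$z(F)\le2(|U|-1)\,c\cdot z+(k-|U|)L\le2(k-1)\,c\cdot z .$$

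The set $F$ meets every $T$-cut separator. Indeed, suppose that it misses $\delta(A)\cup\delta(B)$ for a split $\{A,B\}$. Following the added paths, we find $a\in A\cap U$ and $b\in B\cap U$. The two parts of $F_{ab}=\pi\setminus\{e\}$ stay in $A$ and $B$ respectively. So $e$ joins $A$ to $B$, a contradiction. The inequality $z(F)\ge1$ is therefore a constraint of $R_1$, and the result follows. ∎

**Theorem 4.4** *For every $k\ge4$ and $\varepsilon>0$ there are $\gamma>0$ and arbitrarily large instances with $k$ terminals on which the gap of $R_K$ is at least $(k-1)/2-\varepsilon$ for all $K\le\gamma m$. On every instance, the gap of $R_K$ is at most $2(k-1)$ for $K\ge1$, and at most $K/(K-m)$ for $K>m$.*

**Proof:** The graphs of Proposition 4.2 have $m\le k^2N$. The first statement follows by taking $\eta$ small and $\gamma=\nu/k^4$. The bound $2(k-1)$ follows from Proposition 4.3, since $R_K\subseteq R_1$.

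For the last bound, let $c\in\mathcal B_T(G)$ and $\alpha_e=\lfloor K\min\{c_e,1\}\rfloor$. Every $T$-cut separator $F$ has $\alpha(F)\ge K-m$. Hence every $z\in R_K$ satisfies $c\cdot z\ge\alpha\cdot z/K\ge(K-m)/K$. ∎

The point $\bar z$ of Proposition 4.2 lies in $[0,1]^E$. The lower bound thus survives the addition of the constraints $z_e\le1$ used in the formulation $LP_4$ of [2].

## 5 Conclusion

Among fixed numbers of terminals, only the case $k=2$ treated in [2] admits a description with bounded coefficients in the edge variables. Three terminals require linear coefficients and no more. Four terminals require exponential coefficients for an exact description, and linear ones for any fixed gap below $3/2$. These limits concern the edge variables only. Taking the union over pairs of the compact formulations of [2] still gives an extended formulation of polynomial size.

Several questions remain. One is to find an explicit list of facets for three terminals, for which the cycles in the proof of Theorem 3.3 are a natural starting point. We also do not know whether, for three terminals, the gap of $R_K$ tends to 1 uniformly over all graphs as $K$ grows. Finally, the two bounds in Theorem 4.4 differ by a factor of four.
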